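\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fac}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\PAC}{PAC}
\DeclareMathOperator{\Pack}{Pack}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp exponents in the higher-arity packing lemma}
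\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the sphere packing numbers for VC$_k$ dimension: once $n$ is polynomially large in $1/\eps$, the largest $\eps$-separated family of subsets of $[n]^k$ of VC$_k$ dimension at most $d$ has size $(\Theta_k(1/\eps))^{kdn^{k-1}}$. We also prove two refinements of the packing lemma of Chernikov and Towsner, each with an example showing that its exponent is optimal. In the first, $\Theta_k(d/\eps)$ fibers of top arity are needed to approximate a set. In the second, every set is approximated piecewise by single centers, and $(\Theta(1/\eps))^{(d+1)^k-1}$ centers are needed. We give applications to PAC$_k$ learning and to hypergraph regularity.
\end{abstract}

\maketitle

\section{Introduction}

Higher arity VC theory studies families of subsets of a product $V_1\times\dots\times V_k$ that shatter no large box. The corresponding notion of $\VC_k$-dimension (Definition \ref{def:vck}) originates in Shelah's $k$-dependent theories \cite{She14}, and Chernikov, Palac\'in and Takeuchi \cite{CPT19} proved a Sauer--Shelah lemma for it. Chernikov and Towsner \cite{CT20} extended Haussler's packing lemma to this setting (Fact \ref{fac:CT}). In \cite{CT25} they relate it to the $\PAC_k$ learning of Kobayashi, Kuriyama and Takeuchi \cite{Kob15,KT15}.

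Their packing lemma is qualitative. Haussler's theorem \cite{Hau95}, on the other hand, is sharp: the largest $\eps$-separated family of VC-dimension $d$ has size $(\Theta(1/\eps))^d$. Our main result is the corresponding theorem in every arity. Let $\Pack_k(n,d,\eps)$ be the largest size of a family of subsets of $[n]^k$ of $\VC_k$-dimension at most $d$ in which any two sets differ in at least $\eps n^k$ points.

\begin{theorem}[Propositions \ref{prop:lower} and \ref{prop:upper}]\label{thm:main}
For all $k\ge2$ and $d\ge1$ there is $C=C(k,d)$ such that for all $0<\eps<1$ and $n\ge(2/\eps)^C$,
\[
\left(\frac1{60k\eps}\right)^{kdn^{k-1}}\le\Pack_k(n,d,\eps)\le\left(\frac{60k}{\eps}\right)^{kdn^{k-1}}.
\]
\end{theorem}

The Sauer--Shelah lemma for $\VC_k$-dimension is governed by Zarankiewicz numbers, whose order of magnitude is mostly unknown. In Theorem \ref{thm:main} they affect only how large $n$ has to be (see Remark \ref{rem:n}).

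The same methods show how far the packing lemma itself can be improved. That lemma approximates each $S\in\F$ using boundedly many fixed \emph{centers} and boundedly many fibers of smaller arity.
\begin{enumerate}
\item Only $O(k^2d/\eps)$ fibers of $S$ of arity $k-1$ are needed, and $\Omega(d/\eps)$ may be necessary. These fibers can be compressed into $k$ partitions with $(10k/\eps)^d$ parts each, and $(24\eps)^{-d}$ parts may be necessary (Theorem \ref{thm:fibers}, Proposition \ref{prop:fiberslower}).
\item Suppose we require, as in Haussler's lemma, that $S$ be approximated by a single center on each cell of a bounded partition of smaller arity. Then $\lceil(60/\eps)^r\rceil$ centers suffice and $(24\eps)^{-r}$ may be necessary, where $r=(d+1)^k-1$ (Theorem \ref{thm:centers}).
\item In the regularity lemma for $(k+1)$-ary relations of $\VC_k$-dimension $d$, the optimal number of parts for $k$-tuples is $(\Theta_k(1/\eps))^d$ (Theorem \ref{thm:reg}).
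\end{enumerate}
So Haussler's exponent splits into the three exponents $kdn^{k-1}$, $d$ and $(d+1)^k-1$, which coincide when $k=1$. Items (1) and (2) are separate refinements, and we do not optimize the remaining parameters in either. We also do not determine the dependence of the base on $k$ in Theorem \ref{thm:main}.

Separated families on finite grids were studied by Coregliano and Malliaris \cite{CM25}, who show that finite $\VC_k$-dimension is equivalent to their size being $2^{o(n^k)}$. Their bound \cite[Section 7]{CM25} comes from counting all traces, as in \cite{CPT19}, and gives
\[
\log\Pack_k(n,d,\eps)=O\big(n^{k-1/(d+1)^{k-1}}\log n\big).
\]
Counting the approximating sets in Fact \ref{fac:CT} gives $O_{k,d,\eps}(n^{k-1})$, with no explicit dependence on $\eps$. The closest result to (3) is Terry's polynomial bound for the pairs partition of $3$-uniform hypergraphs \cite{Ter23,Ter24}, discussed in Remark \ref{rem:terry}.

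The upper bounds rest on Section \ref{sec:pred}, which combines three known tools. These are the one-inclusion inequality \cite{HLW94,Hau95}, the method of making random variables nearly independent by conditioning on further samples \cite{Mon08,RT12}, and the projection argument behind the Efron--Stein inequality \cite{ES81}. The extremal family in Theorem \ref{thm:main} consists of positivity sets of an affine space of functions, in the spirit of Dudley \cite{Dud78}. The other examples are built from the products of chains in Haussler's lower bound \cite{Hau95}.

\section{VC$_k$ dimension}

Throughout, $k\ge2$, $d\ge1$ and $0<\eps<1$. As in \cite{CT25}, all probability spaces are finite, of arbitrary size. We write $V=V_1\times\dots\times V_k$ and $V_{-i}=\prod_{j\ne i}V_j$, and $\mu=\mu_1\otimes\dots\otimes\mu_k$ is always a product probability measure. Sets are identified with their indicator functions, and $S$ is \emph{within $\eps$} of $D$ if $\mu(S\triangle D)\le\eps$. By $\poly(1/\eps)$ we mean a quantity bounded by $(2/\eps)^{C}$ with $C=C(k,d)$.

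\begin{definition}\label{def:vck}
A \emph{box} is a product of subsets of the factors, called its \emph{sides}. It is an \emph{$L$-box} if all its sides have size $L$. A non-empty family $\F$ of subsets of $V$ \emph{shatters} $A\subseteq V$ if every subset of $A$ equals $A\cap S$ for some $S\in\F$. We write $\VC_k(\F)\le d$ if $\F$ shatters no $(d+1)$-box.
\end{definition}

A subset of $V$ has \emph{arity $\le s$} if membership in it depends on at most $s$ coordinates. A \emph{fiber of $S$ of arity $s<k$} is obtained by substituting constants for $k-s$ of the arguments of $S$. We regard fibers, and the level sets of maps defined on $V_{-i}$, as subsets of $V$.

\begin{fac}[Sauer--Shelah]\label{fac:SS}
If $m\ge d$, a family of subsets of $[m]$ of VC-dimension at most $d$ has at most $(em/d)^d$ members.
\end{fac}

\begin{fac}\cite{Hau95}\label{fac:Hau}
Let $r\ge1$ and $0<t\le1$. In any probability space, a family of VC-dimension at most $r$ whose pairwise symmetric differences have measure at least $t$ has at most $e(r+1)(2e/t)^r\le(30/t)^r$ members.
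\end{fac}

\begin{fac}\cite{Erd64}\label{fac:Erd}
A subset of $[M]^s$ containing no $L$-box has $O_{s,L}(M^{s-1/L^{s-1}})$ points.
\end{fac}

We state the packing lemma of Chernikov and Towsner for comparison. It is not used in the proofs.

\begin{fac}[{\cite[Proposition 5.5]{CT20}, as stated in \cite{CT25}}]\label{fac:CT}
There is $N=N(k,d,\eps)$ such that, whenever $\VC_k(\F)\le d$ and $\mu$ is given, one can find $S_1,\dots,S_N\in\F$ with the following property. Every $S\in\F$ is within $\eps$ of a Boolean combination of $S_1,\dots,S_N$ and at most $N$ fibers of $S,S_1,\dots,S_N$.
\end{fac}

All the lower bounds use the estimate
\begin{equation}\label{eq:ball}
|\{v\in\mathbb Z^\kappa:\|v\|_1\le\kappa\}|\le2^\kappa\sum_{v\in\mathbb Z^\kappa}2^{-\|v\|_1}=6^\kappa .
\end{equation}

\section{Prediction in exchangeable arrays}\label{sec:pred}

For $|\Sigma|=2$ the next lemma is the one-inclusion inequality of \cite{HLW94,Hau95}. Versions for larger alphabets are used in list learning \cite{CP23}. We say that $\G\subseteq\Sigma^P$ is \emph{full} on $Q\subseteq P$ if $\G|_Q=\Sigma^Q$.

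\begin{lemma}\label{lem:oi}
Let $P$ and $\Sigma$ be finite, $|\Sigma|\ge2$, and suppose that $\G\subseteq\Sigma^P$ is full only on sets of size at most $r$. Then every random element $U$ of $\G$ satisfies
\[
\sum_{y\in P}\E\min_{\sigma\in\Sigma}\PP\big(U_y=\sigma\mid U|_{P\setminus\{y\}}\big)\le r .
\]
\end{lemma}

\begin{proof}
A \emph{line} in direction $y$ is a set of $|\Sigma|$ words that agree outside $y$. Let $\lambda(\G)$ be the number of lines contained in $\G$. We show that $\lambda(\G)\le r|\G|$ by induction on $|P|$, the case $P=\emptyset$ being trivial.

Fix $y\in P$, and split $\G$ into $|\Sigma|$ layers in $\Sigma^{P\setminus\{y\}}$ according to the letter at $y$. Let $\G^s$ be the set of words lying in at least $s$ layers, so that $\sum_{s\ge1}|\G^s|=|\G|$. There are $|\G^{|\Sigma|}|$ lines of $\G$ in direction $y$. A line contained in exactly $s$ layers is contained in each of $\G^1,\dots,\G^s$. Hence
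\[
\lambda(\G)\le|\G^{|\Sigma|}|+\sum_{s\ge1}\lambda(\G^s).
\]
Each $\G^s$ satisfies the hypothesis with $r$, and $\G^{|\Sigma|}$ is empty or satisfies it with $r-1$. This completes the induction.

If $\nu$ is the law of $U$, the sum in the statement equals
\[
\sum_{\text{lines }l}\min_{g\in l}\nu(g)=\int_0^\infty\lambda(\{\nu>t\})\,dt\le r\int_0^\infty|\{\nu>t\}|\,dt=r.\qedhere
\]
\end{proof}

\begin{definition}
Let $p\ge2$ and $I=\{0,\dots,T\}^p$. We write $0$ for the origin of $I$ and $e_1,\dots,e_p$ for the unit vectors.
\begin{enumerate}
\item The \emph{weight} of $w\in I$ is its number of non-zero coordinates. We put $I_i=\{w\in I:w_i\ne0\}$.
\item A family $\G\subseteq\{0,1\}^I$ is \emph{$(d,L)$-thin} if it shatters no box having one side of size $d+1$ and all other sides of size $L$.
\item The group $\Gamma=\operatorname{Sym}(\{0,\dots,T\})^p$ acts on $I$, hence on arrays and on families of arrays. An \emph{exchangeable pair} is a random pair $(\G,X)$ with $X\in\G\subseteq\{0,1\}^I$ whose law is $\Gamma$-invariant.
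\end{enumerate}
\end{definition}

The next proposition says that, once the entries of weight at least $2$ are known, only about $d\log(1/\eps)$ bits from each axis are needed to predict $X_0$.

\begin{prop}\label{prop:key}
Let $p\ge2$ and $d,L\ge1$, and put
\[
m=\lceil3pd/\eps\rceil,\qquad\ell=\lfloor(10p/\eps)^d\rfloor .
\]
There is $T$ with $m\le T\le(2/\eps)^{C(p,d,L)}$ satisfying the following. Let $(\G,X)$ be an exchangeable pair in which $\G$ is always $(d,L)$-thin. Let $Z$ be the restriction of $X$ to the indices of weight at least $2$, and let $Y_i=(X_{e_i},X_{2e_i},\dots,X_{me_i})$. Then there are $[\ell]$-valued functions $c_i=c_i(\G|_{I_i},Z|_{I_i},Y_i)$ and a $\{0,1\}$-valued function $\Phi$ such that
\[
\PP\big(\Phi(\G,Z,c_1,\dots,c_p)\ne X_0\big)\le5\eps/6 .
\]
\end{prop}

\begin{proof}
Put
\[
\zeta=\frac{1}{2m\binom{m+1}{d+1}},\qquad\tau=\frac1{4m(m+1)}.
\]
By Fact \ref{fac:Erd} there is $M\ge m$, polynomial in $m$, such that every subset of $P=\{0,\dots,M\}^{p-1}$ with no $L$-box has at most $\zeta|P|$ points. Let $T=M+pM/\tau^2$.

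Let $R_i=(X_{e_i},\dots,X_{Me_i})$, so $Y_i$ is an initial segment of $R_i$. Write $R=(R_1,\dots,R_p)$ and $R_{-i}=(R_j)_{j\ne i}$.

\medskip\noindent\emph{Step 1: any one axis can be shortened.}
Let $B_i$ be the box with side $\{0,\dots,m\}$ in direction $i$ and sides $\{0,\dots,M\}$ in the other directions. We identify it with $\{0,\dots,m\}\times P$. Suppose $\G$ shatters $Q\subseteq B_i$, and let $\deg(y)$ be the number of points of $Q$ above $y\in P$. For each $(d+1)$-set $J\subseteq\{0,\dots,m\}$, thinness implies that $\{y:J\times\{y\}\subseteq Q\}$ contains no $L$-box. Since $s\le d+\binom s{d+1}$ for all integers $s\ge0$,
\[
|Q|\le\sum_{y\in P}\left(d+\binom{\deg(y)}{d+1}\right)\le d|P|+\binom{m+1}{d+1}\zeta|P|=\Big(d+\frac1{2m}\Big)|P| .
\]
Apply Lemma \ref{lem:oi} to $X|_{B_i}$ conditionally on $\G$, and take expectations. The stabilizer of $B_i$ in $\Gamma$ is transitive on $B_i$, so the $(m+1)|P|$ summands are equal. As $u(1-u)\le\min(u,1-u)$ on $[0,1]$, we get
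\begin{equation}\label{eq:one}
\E\Var\big(X_0\mid\G,X|_{B_i\setminus\{0\}}\big)\le\alpha:=\frac{d+1/(2m)}{m+1}.
\end{equation}

\medskip\noindent\emph{Step 2: the axes can be made nearly independent.}
For $M\le t\le T$, let $\cZ_t$ be the $\sigma$-algebra generated by $\G$ and by the $X_w$ with $w\in\{0,\dots,t\}^p$ of weight at least $2$.

Let $M\le t<T$, and consider the element of $\Gamma$ which swaps $0$ and $t+1$ in coordinate $i$. It fixes the indices of $R_i$. It sends the indices of $R_{-i}$, and those occurring in $\cZ_t$, to indices of weight at least $2$ in $\{0,\dots,t+1\}^p$. Writing $H$ for entropy in natural logarithms, exchangeability therefore gives
\[
H(R_i\mid\cZ_t,R_{-i})\ge H(R_i\mid\cZ_{t+1}).
\]
By the chain rule, $H(R\mid\cZ_t)\ge\sum_iH(R_i\mid\cZ_t,R_{-i})$. Hence
\[
\Delta_t:=\sum_iH(R_i\mid\cZ_t)-H(R\mid\cZ_t)\le\sum_i\big(H(R_i\mid\cZ_t)-H(R_i\mid\cZ_{t+1})\big).
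\]
Summed over $t$, the right-hand side telescopes to at most $pM$. So we may fix $t$ with $\Delta_t\le\tau^2$.

On each atom of $\cZ_t$, let $\nu$ be the conditional law of $R$, and let $\nu^\times$ be the product of the conditional laws of the $R_i$. Then $\Delta_t$ is the expected relative entropy of $\nu$ with respect to $\nu^\times$. By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:tv}
\E\,\|\nu-\nu^\times\|_{\mathrm{TV}}\le\tau .
\end{equation}

\medskip\noindent\emph{Step 3: all axes can be shortened at once.}
Let
\[
f=\E[X_0\mid\cZ_t,R],\qquad f_i=\E[X_0\mid\cZ_t,Y_i,R_{-i}].
\]
On each atom of $\cZ_t$ we view $f$ as a function of $R$ and $f_i$ as a function of $(Y_i,R_{-i})$, equal to $0$ where undefined. The conditioning in $f_i$ determines $\G$ and $X|_{B_i\setminus\{0\}}$, so $\E(X_0-f_i)^2\le\alpha$ by \eqref{eq:one}.

Fix an atom, and let $\Pi_i$ be the conditional expectation given $(Y_i,R_{-i})$ in $L^2(\nu^\times)$. As $\nu^\times$ is a product measure, the $\Pi_i$ are commuting orthogonal projections. The function $g=\Pi_1\cdots\Pi_pf$ takes values in $[0,1]$ and depends only on $Y=(Y_1,\dots,Y_p)$. Commuting projections satisfy $1-\Pi_1\cdots\Pi_p\le\sum_i(1-\Pi_i)$, so in $L^2(\nu^\times)$ we have
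\[
\|f-g\|^2\le\sum_i\|f-\Pi_if\|^2\le\sum_i\|f-f_i\|^2 .
\]
The functions $(f-g)^2$ and $(f-f_i)^2$ take values in $[0,1]$. Passing from $\nu^\times$ to $\nu$ by \eqref{eq:tv} and averaging over the atoms, we obtain
\[
\E(f-g)^2\le\sum_i\E(f-f_i)^2+(p+1)\tau.
\]
Since $X_0-f$ is orthogonal to $f-g$ and to each $f-f_i$, it follows that
\[
\E(X_0-g)^2\le\sum_i\E(X_0-f_i)^2+(p+1)\tau\le\frac{pd}{m+1}+\frac p{m(m+1)}\le\frac{pd}m .
\]
Let $u=\E[X_0\mid\G,Z,Y]$, so $\E\,u(1-u)\le\E(X_0-g)^2$. Let $h(\G,Z,Y)$ be $1$ if $u\ge1/2$ and $0$ otherwise. Then
\begin{equation}\label{eq:h}
\PP\big(h(\G,Z,Y)\ne X_0\big)=\E\min(u,1-u)\le2\,\E\,u(1-u)\le2pd/m .
\end{equation}

\medskip\noindent\emph{Step 4: each $Y_i$ lies in a short list.}
Fix $i$ and a $(d+1)$-set $J\subseteq[m]$. View $X|_{J\times P}$ as a word $U\in\Sigma^P$ with $\Sigma=\{0,1\}^J$. If the corresponding family $\G|_{J\times P}\subseteq\Sigma^P$ is full on $Q$, then $\G$ shatters $J\times Q$, so $|Q|\le\zeta|P|$.

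Apply Lemma \ref{lem:oi} conditionally on $\G|_{I_i}$, and take expectations. Permutations in the coordinates other than $i$ preserve $I_i$, so the summands are again equal, and each is at most $\zeta$. Now $U_0=Y_i|_J$, while the other letters of $U$ are determined by $Z|_{I_i}$. Hence there is $\sigma_J\in\{0,1\}^J$, determined by $(\G|_{I_i},Z|_{I_i})$, with $\PP(Y_i|_J=\sigma_J)\le\zeta$. Put
\[
\Lambda_i=\{v\in\{0,1\}^m:v|_J\ne\sigma_J\text{ for all }J\}.
\]
Then $\PP(Y_i\notin\Lambda_i)\le1/(2m)$. The list $\Lambda_i$ has VC-dimension at most $d$, and $em/d\le10p/\eps$. So $|\Lambda_i|\le\ell$ by Fact \ref{fac:SS}.

Let $c_i$ be the lexicographic position of $Y_i$ in $\Lambda_i$, or $1$ if $Y_i\notin\Lambda_i$. The function $\Phi$ computes the lists from $(\G,Z)$, takes the $c_i$th element of $\Lambda_i$ in place of $Y_i$, and applies $h$. It returns $0$ if some such element does not exist. By \eqref{eq:h}, it errs with probability at most $2pd/m+p/(2m)\le5\eps/6$.
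\end{proof}

Our exchangeable pairs come from sampling.

\begin{remark}\label{rem:sample}
Let $p=k$. Choose independent points $a_{i,j}\sim\mu_i$ for $i\in[k]$ and $0\le j\le T$. We write $a=(x,\bar a)$, where $x=(a_{1,0},\dots,a_{k,0})$ and the \emph{sample} $\bar a$ consists of the $a_{i,j}$ with $j\ge1$. Put
\[
S[a]=\big(S(a_{1,w_1},\dots,a_{k,w_k})\big)_{w\in I},\qquad\F[a]=\{S[a]:S\in\F\}.
\]
\begin{enumerate}
\item For any $S$ and $\F$, the law of $(\F[a],S[a])$ is $\Gamma$-invariant.
\item If $\VC_k(\F)\le d$, then $\F[a]$ is $(d,d+1)$-thin. Indeed, distinct indices in a shattered box correspond to distinct points of $V$.
\item For fixed $\bar a$ and $w$ of weight $s\ge1$, the map $x\mapsto S[a]_w$ is a fiber of $S$ of arity $k-s$. It does not depend on $x_i$ if $w\in I_i$.
\end{enumerate}
\end{remark}

\section{Packing numbers for families of finite VC$_k$ dimension}

We begin with the extremal example. It has about $dn^{k-1}$ free parameters in each of the $k$ directions simultaneously, while its $\VC_k$-dimension remains at most $d$.

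\begin{prop}\label{prop:lower}
There is $n_0=\poly(1/\eps)$ such that for all $n\ge n_0$,
\[
\Pack_k(n,d,\eps)\ge(60k\eps)^{-kdn^{k-1}}.
\]
\end{prop}

\begin{proof}
We may assume $60k\eps<1$. Let $q=\lfloor1/(4k\eps)\rfloor\ge1/(5k\eps)$ and $\kappa=kdn^{k-1}$. Choose $n_0$ so that every $n\ge n_0$ satisfies
\begin{equation}\label{eq:nlarge}
n\ge kd\log_2(qn)\quad\text{and}\quad n>8kd\,\eps^{-1}\ln q .
\end{equation}
Partition $[n]$ into $d$ classes, each of size at least $n/(2d)$. Consider the tuples $b=(b_1,\dots,b_k)$ in which $b_i:[n]^k\to[q]$ depends on $x_i$ only through its class. Each $b_i$ has $dn^{k-1}$ free entries, and we identify $b$ with a point of $[q]^\kappa$. For a function $\theta:[n]^k\to[kq]$ to be chosen later, put
\[
f_b=b_1+\dots+b_k,\qquad S_b=\{x\in[n]^k:f_b(x)\ge\theta(x)\}.
\]

\emph{The sets $S_b$ shatter no $(d+1)$-box.} Each side of such a box contains two elements of the same class. These pairs span a $2$-box, which we identify with $\{0,1\}^k$. On it, $b_i$ is constant in direction $i$, so the alternating sum of every $f_b$ vanishes. Suppose that $S_b$ cuts out the even vertices and $S_{b'}$ cuts out the odd ones. Then $f_b-f_{b'}$ is positive at the even vertices and negative at the odd ones. Its alternating sum is thus positive, a contradiction.

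\emph{Many of the $f_b$ are far apart.} Let $\av_j$ be the operator that averages a function over the class of $x_j$, keeping the other coordinates fixed. For $i\ne j$, the function $\av_jb_i$ is determined by $d^2n^{k-2}$ integers in $[qn]$. So, by \eqref{eq:nlarge}, the tuple $(\av_jb_i)_{i\ne j}$ takes at most $(qn)^{k^2d^2n^{k-2}}\le2^\kappa$ values. Restrict to the $b$ giving its most common value, and choose among them greedily using \eqref{eq:ball}. We obtain $B\subseteq[q]^\kappa$ with $|B|\ge(q/12)^\kappa$, on which this tuple is constant and whose points have pairwise $\ell^1$-distances greater than $\kappa$.

Let $b\ne b'$ be in $B$. For some $i$, the free entries of $b_i$ and $b_i'$ have $\ell^1$-distance at least $dn^{k-1}$. Each free entry is repeated at least $n/(2d)$ times in $[n]^k$, so $\sum_x|b_i(x)-b'_i(x)|\ge n^k/2$. By the choice of $B$ we have $\av_i(f_b-f_{b'})=b_i-b_i'$. Averaging does not increase the $\ell^1$-norm, hence
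\[
\sum_x|f_b(x)-f_{b'}(x)|\ge n^k/2 .
\]

\emph{Choice of $\theta$.} Choose the values $\theta(x)\in[kq]$ uniformly and independently. The events $x\in S_b\triangle S_{b'}$ are independent, with probabilities $|f_b(x)-f_{b'}(x)|/(kq)$. Thus $\E|S_b\triangle S_{b'}|\ge n^k/(2kq)\ge2\eps n^k$. By Chernoff's inequality,
\[
\PP\big(|S_b\triangle S_{b'}|<\eps n^k\big)\le e^{-\eps n^k/4}.
\]
There are at most $q^{2\kappa}$ pairs, and $q^{2\kappa}e^{-\eps n^k/4}<1$ by \eqref{eq:nlarge}. So for some $\theta$ the sets $S_b$, $b\in B$, pairwise differ in at least $\eps n^k$ points. Finally, $q/12\ge1/(60k\eps)$.
\end{proof}

The upper bound holds for every product measure.

\begin{prop}\label{prop:upper}
There is $K=\poly(1/\eps)$ satisfying the following. Let $V=[n]^k$, let $\VC_k(\F)\le d$, and suppose $\mu(S\triangle S')\ge\eps$ for all distinct $S,S'\in\F$. Then
\[
|\F|\le2^{Kn^{k-2}}(40k/\eps)^{kdn^{k-1}} .
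\]
In particular, $|\F|\le(60k/\eps)^{kdn^{k-1}}$ if $n\ge K$.
\end{prop}

\begin{proof}
Let $S$ be uniform in $\F$ and independent of $a$. Apply Proposition \ref{prop:key}, with $p=k$, $L=d+1$ and $\eps/4$ in place of $\eps$, to the pair $(\F[a],S[a])$. For each $\bar a$ and $S$, let $D_S$ be the set of $x$ at which $\Phi=1$. We can fix $\bar a$ so that the average of $\mu(S\triangle D_S)$ over $S$ is less than $\eps/4$. Then $\mu(S\triangle D_S)<\eps/2$ for at least half of the $S\in\F$, and the corresponding sets $D_S$ are distinct.

It remains to count the sets $D_S$. The family $\F[a]$ depends on $x$ but not on $S$. The map $x\mapsto Z$ is determined by the values of $S$ at the points having at least two coordinates in the sample, and there are at most $k^2T^2n^{k-2}$ such points. By Remark \ref{rem:sample}(3), for each $S$ the function $c_i$ is a map $V_{-i}\to[\ell]$, where $\ell\le(40k/\eps)^d$. Therefore
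\[
|\F|\le2\cdot2^{k^2T^2n^{k-2}}\ell^{kn^{k-1}},
\]
and we take $K=k^2T^2+1$. The last assertion follows from $2\le(3/2)^{kd}$.
\end{proof}

Together, the two propositions prove Theorem \ref{thm:main}.

\begin{remark}\label{rem:n}
A polynomial lower bound on $n$ is necessary in Theorem \ref{thm:main}. Let $\beta=kd/((d+1)^k-1)<1$. The standard deletion argument gives $Q\subseteq[n]^k$ of size $\Theta(n^{k-\beta})$ with no $(d+1)$-box. The subsets of $Q$ form a family of $\VC_k$-dimension at most $d$, and $2^{\Omega(|Q|)}$ of them pairwise differ in at least $|Q|/4$ points. So, for small $\eps$, the upper bound fails for some $n$ of order $\eps^{-1/\beta}$.
\end{remark}

\section{Fibers in the packing lemma and PAC$_k$ learning}

Given $S_1,\dots,S_N$, a \emph{base algebra for $S$} is a Boolean algebra generated by $S_1,\dots,S_N$, at most $N$ fibers of these sets, and at most $N$ fibers of $S$ of arity $\le k-2$. Thus it may use everything allowed in Fact \ref{fac:CT} except the $(k-1)$-ary fibers of $S$.

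\begin{theorem}\label{thm:fibers}
There is $N\le2^{\poly(1/\eps)}$ satisfying the following. For every $\F$ with $\VC_k(\F)\le d$ and every $\mu$ there are $S_1,\dots,S_N\in\F$ such that each $S\in\F$ has a base algebra $\mathcal A$ and maps $c_i:V_{-i}\to[\ell]$ for $i\in[k]$, where $\ell\le(10k/\eps)^d$, with these properties:
\begin{enumerate}
\item $S$ is within $\eps$ of a set in the algebra generated by $\mathcal A$ and the level sets of $c_1,\dots,c_k$;
\item for each $i$, the level sets of $c_i$ lie in the algebra generated by $\mathcal A$ and $\lceil3kd/\eps\rceil$ fibers of $S$ of arity $k-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $T$ from Proposition \ref{prop:key} with $p=k$ and $L=d+1$. Choose centers greedily: given $S_1,\dots,S_j$, add any $S\in\F$ with
\[
\PP\big(S[a]\notin\{S_1[a],\dots,S_j[a]\}\big)>\eps/6 .
\]
Each step increases $\E|\{S_1[a],\dots,S_j[a]\}|$ by more than $\eps/6$. So the process stops after at most $6\cdot2^{|I|}/\eps$ steps. Let $\G$ be the final family $\{S_j[a]\}_j$. Put $N=\lceil6|I|2^{|I|}/\eps\rceil$, repeating centers if necessary.

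Fix $S\in\F$ and let $X=S[a]$. The event $X\in\G$ is $\Gamma$-invariant and has probability at least $1-\eps/6$. Conditioned on it, $(\G,X)$ is an exchangeable pair with $\G$ thin. Take the functions $c_i,\Phi$ given by Proposition \ref{prop:key}, extended arbitrarily to all inputs. Without conditioning, $\Phi$ errs with probability at most $\eps$. Fix $\bar a$ for which the probability of error over $x$ is at most $\eps$.

By Remark \ref{rem:sample}(3), the map $x\mapsto(\G,Z)$ is measurable with respect to a base algebra for $S$. The entries of $Y_i$ are $\lceil3kd/\eps\rceil$ fibers of $S$ of arity $k-1$, and $c_i$ does not depend on $x_i$. This gives (1) and (2).
\end{proof}

\begin{example}\label{ex:chains}
Let $p\ge2$, $\eps\le1/2$, $q=\lfloor1/(2\eps)\rfloor$ and $\kappa=dn^{p-1}$. Take $V_1=[d]\times[q]$ and $V_2=\dots=V_p=[n]$, with the uniform measures. For $b:[d]\times[n]^{p-1}\to[q]$ let
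\[
C_b=\{((s,j),y):j\le b(s,y)\},
\]
and let $\mathcal C_p$ be the family of all these sets. We have $\mu(C_b\triangle C_{b'})=\|b-b'\|_1/(q\kappa)$. If $C_b$ and $C_{b'}$ are within $\eps$ of the same set, then $\|b-b'\|_1\le\kappa$. By \eqref{eq:ball}, any set is thus within $\eps$ of at most a fraction $(6/q)^\kappa\le(24\eps)^\kappa$ of $\mathcal C_p$.

Any $d+1$ elements of $V_1$ include two of the form $(s,j),(s,j')$ with $j<j'$. For these, $((s,j'),y)\in C_b$ implies $((s,j),y)\in C_b$. In particular $\VC_p(\mathcal C_p)\le d$.
\end{example}

\begin{prop}\label{prop:fiberslower}
Let $\eps\le1/2$, let $N$ be arbitrary, and let $n$ be sufficiently large. For any $S_1,\dots,S_N\in\mathcal C_k$:
\begin{enumerate}
\item if $\ell<(24\eps)^{-d}$, then some $S\in\mathcal C_k$ has no approximation as in Theorem \ref{thm:fibers}(1);
\item if $1+m/d<1/(24\eps)$, then some $S\in\mathcal C_k$ is not within $\eps$ of any set generated by a base algebra for $S$ and $m$ fibers of $S$ of arity $k-1$.
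\end{enumerate}
\end{prop}

\begin{proof}
We count the possible approximating sets as $n\to\infty$, with all other parameters fixed. There are $2^{O(n^{k-2}+\log n)}=2^{o(\kappa)}$ choices for the generators of a base algebra, and $O(1)$ choices for the Boolean function. For $i\ne1$ we have $|V_{-i}|=O(n^{k-2})$. So there are $2^{o(\kappa)}$ choices for $c_i$, and likewise for a fiber obtained by fixing coordinate $i$.

In (1), there are $\ell^{\kappa/d}$ choices for $c_1$. In (2), there are $O(1)$ choices of the points of $V_1$ at which fibers are taken. If $m_s$ of them lie in $\{s\}\times[q]$, then the number of possibilities for these fibers is at most
\[
\prod_{s\in[d]}(m_s+1)^{n^{k-1}}\le(1+m/d)^\kappa .
\]
In both cases the total is less than $(24\eps)^{-\kappa}$ for large $n$, and Example \ref{ex:chains} applies.
\end{proof}

A $\PAC_k$ learner receives all the $(k-1)$-ary fibers of $S$ at the sample points. It turns out to need very few of them in full. Malliaris \cite{Mal25} noted that the learner in \cite{CT25} uses centers which depend on $\mu$. The learner below does not depend on $\mu$, though its output need not lie in $\F$.

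\begin{cor}\label{cor:learn}
Let $\VC_k(\F)\le d$ and $m=\lceil6kd/\eps\rceil$. There are $T=\poly(1/\eps)$ and a learning function whose output $D$ satisfies $\E\,\mu(S\triangle D)\le\eps$ for all $\mu$ and all $S\in\F$, and which uses only:
\begin{enumerate}
\item the sample $\bar a=(a_{i,j})_{i\in[k],j\in[T]}$;
\item the $km$ fibers of $S$ given by $x_i=a_{i,j}$ for $j\in[m]$;
\item the values of $S$ at the points with at least two coordinates in the sample.
\end{enumerate}
\end{cor}

\begin{proof}
Take $T$ from Proposition \ref{prop:key} with $p=k$, $L=d+1$ and $\eps/2$ in place of $\eps$. Consider the following finite zero-sum game. The first player picks a $\{0,1\}$-valued function $h(\G,Z,Y)$. The second picks a $\Gamma$-orbit of pairs $(\G,X)$ with $X\in\G$ and $\G$ thin. The loss is the fraction of the orbit on which $h\ne X_0$.

The mixed strategies of the second player are exactly the laws of exchangeable pairs with $\G$ thin. By Proposition \ref{prop:key} and the minimax theorem, some random $h$ has error at most $\eps/2$ against all of them. Its pointwise majority $h^*$ has error at most $\eps$. The learner returns $D=\{x:h^*(\F[a],Z,Y)=1\}$, which is determined by the listed data.
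\end{proof}

\begin{remark}
For $k=2$ the learner reads $O(d/\eps)$ rows and columns, and one $T\times T$ submatrix. The order $d/\eps$ cannot be reduced by increasing $T$. Indeed, let $\eps\le1/4$ and take Example \ref{ex:chains} with $p=k$ and $2\eps$ in place of $\eps$. For some fixed sample, at least half of the sets are within $2\eps$ of the output. As in Proposition \ref{prop:fiberslower}, there are at most $(1+m/d)^\kappa2^{o(\kappa)}$ possible outputs. Hence $1+m/d\ge1/(48\eps)$.
\end{remark}

\section{Piecewise packing lemma and the number of centers}

In Haussler's lemma each set is close to a single center, whereas Fact \ref{fac:CT} allows arbitrary Boolean combinations of centers. Single centers turn out to suffice after the space is cut by sets of smaller arity.

\begin{definition}
A \emph{$K$-patchwork} of $S_1,\dots,S_N$ is a set $\bigcup_j(S_j\cap A_j)$, where the (possibly empty) sets $A_1,\dots,A_N$ partition $V$ and lie in a Boolean algebra generated by $K$ sets of arity $\le k-1$.
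\end{definition}

For $k=1$ the only patchworks would be $S_1,\dots,S_N$ themselves.

\begin{theorem}\label{thm:centers}
Let $r=(d+1)^k-1$.
\begin{enumerate}
\item There is $K=K(k,d,\eps)$ satisfying the following. For every $\F$ with $\VC_k(\F)\le d$ and every $\mu$, there are at most $\lceil(60/\eps)^r\rceil$ members of $\F$ such that each $S\in\F$ is within $\eps$ of a $K$-patchwork of them.
\item For every $K$ and $\eps\le1/2$, there are $\F$ with $\VC_k(\F)\le d$ and $\mu$ for which at least $(24\eps)^{-r}$ members are needed.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $N=\lceil(60/\eps)^r\rceil$. Take $T$ large in terms of $k,d,\eps$, and put $K=(N+1)|I|$. If the statement fails, we can find $S_0,\dots,S_N\in\F$ such that no $S_j$ with $j\ge1$ is within $\eps$ of a $K$-patchwork of $S_0,\dots,S_{j-1}$. In the notation of Remark \ref{rem:sample}, let
\[
U_w=(S_0[a]_w,\dots,S_N[a]_w)\in\{0,1\}^{N+1},\qquad W=U|_{I\setminus\{0\}} .
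\]
We first show that, given $W$, the sets $S_j$ have ordinary VC-dimension at most $r$ outside an event of small probability.

Call $J\subseteq\{0,1\}^{N+1}$ \emph{bad} if $|J|=r+1$ and $J$ is shattered by the sets $\{v:v_j=1\}$, $0\le j\le N$. The map $U$ sends no $(d+1)$-box onto a bad set, since $\F[a]$ would shatter such a box.

Fix a bad $J$ and condition on $P=\{w:U_w\in J\}$. Then $U|_P$ belongs to the family of all maps $P\to J$ that send no $(d+1)$-box onto $J$. A set on which this family is full contains no $(d+1)$-box. By Fact \ref{fac:Erd} it has at most $\zeta|I|$ points, where $\zeta\to0$ as $T\to\infty$. Lemma \ref{lem:oi} and $\Gamma$-invariance give
\[
\E\Big[\mathbf 1_{0\in P}\min_{\sigma\in J}\PP\big(U_0=\sigma\mid P,U|_{P\setminus\{0\}}\big)\Big]\le\zeta .
\]
On the event $0\in P$, the pair $(P,U|_{P\setminus\{0\}})$ is determined by $W$. So there is $\sigma_J\in J$, determined by $W$, with $\PP(U_0=\sigma_J)\le\zeta$. Let $\Lambda$ be $\{0,1\}^{N+1}$ with all the $\sigma_J$ removed. Then $\Lambda$ contains no bad set, and $\PP(U_0\notin\Lambda)\le\eps/4$ if $T$ is large enough.

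Now put
\[
\rho(i,j)=\PP\big(U_0\in\Lambda\text{ and }S_i(x)\ne S_j(x)\mid W\big),\qquad\rho_j=\min_{i<j}\rho(i,j).
\]
For fixed $W$, the function $\rho$ is the symmetric difference distance between the sets $\{v\in\Lambda:v_j=1\}$, with respect to a measure of total mass at most $1$. These sets have VC-dimension at most $r$. The indices $j$ with $\rho_j>t$ are at pairwise distances greater than $t$, so by Fact \ref{fac:Hau} there are at most $(30/t)^r$ of them. Since $r\ge3$,
\[
\frac1N\sum_{j=1}^N\rho_j\le\int_0^\infty\min\Big(1,\frac{(30/t)^r}N\Big)dt=\frac r{r-1}\cdot\frac{30}{N^{1/r}}\le\frac{3\eps}4 .
\]
Choose $j\ge1$ with $\E\rho_j\le3\eps/4$, and let $\pi(W)<j$ attain the minimum defining $\rho_j$. Then $\PP(S_j(x)\ne S_{\pi(W)}(x))\le\eps$, and the same holds for some fixed $\bar a$. For fixed $\bar a$, the map $x\mapsto W$ is given by at most $K$ fibers. So $S_j$ is within $\eps$ of a $K$-patchwork of its predecessors, a contradiction.

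(2) Let $q=\lfloor1/(2\eps)\rfloor$, let $\mu$ be uniform on $[n]^k$, and let $\chi:[n]^k\to[r]\times[q]$ be a uniformly random map. For $b\in[q]^r$ put
\[
S_b=\chi^{-1}\{(s,j):j\le b_s\},\qquad\F=\{S_b:b\in[q]^r\}.
\]
Among any $r+1=(d+1)^k$ points, two have the same first coordinate of $\chi$, and such a pair is not shattered. Hence $\VC_k(\F)\le d$.

There are $2^{O(n^{k-1})}$ sets $A$ that are Boolean combinations of $K$ sets of arity $\le k-1$. By Hoeffding's inequality and a union bound, for large $n$ we can fix $\chi$ so that
\[
\mu\big(A\cap(S_b\triangle S_{b'})\big)\ge\mu(A)\frac{\|b-b'\|_1}{rq}-\eps q^{-r}
\]
for all such $A$ and all $b,b'$. Suppose $S_b$ is within $\eps$ of a $K$-patchwork of $S_{b^1},\dots,S_{b^N}$, where we may assume $N\le q^r$. Summing over the parts $A_j$ gives $\min_j\|b-b^j\|_1\le2\eps rq\le r$. If this holds for every $b$, then $N\ge(q/6)^r\ge(24\eps)^{-r}$ by \eqref{eq:ball}.
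\end{proof}

\section{Hypergraph regularity}

In this section $p=k+1$, and $V$, $V_{-i}$ and $\mu$ refer to a product of $p$ factors. We say that $E\subseteq V$ has \emph{$\VC_k$-dimension $\le d$ in all directions} if, for each $j\in[p]$, the subsets of $V_{-j}$ obtained from $E$ by fixing the $j$th coordinate form a family of $\VC_k$-dimension at most $d$. For the edge relation of a $(k+1)$-uniform hypergraph, all directions give the same condition.

\begin{theorem}\label{thm:reg}
Suppose $E$ has $\VC_k$-dimension $\le d$ in all directions. Then there are maps $c_i:V_{-i}\to[\ell]$ for $i\in[k+1]$, with
\[
\ell\le(10(k+1)/\eps)^d,
\]
such that $E$ is within $\eps$ of a Boolean combination of their level sets and $\poly(1/\eps)$ fibers of $E$ of arity $\le k-1$.

For $\eps\le1/2$, the statement fails for every $\ell<(24\eps)^{-d}$, even if any bounded number of arbitrary sets of arity $\le k-1$ is allowed.
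\end{theorem}

\begin{proof}
Let $L=2^{(d+1)^k}$, and take $T$ from Proposition \ref{prop:key}. Let $\G$ be the family of all subsets of $I$ of $\VC_k$-dimension $\le d$ in all directions. It is $\Gamma$-invariant and contains $E[a]$.

We claim that $\G$ is $(d,L)$-thin. Suppose it shatters a box with side of size $d+1$ in direction $i$ and all other sides of size $L$, and take $j\ne i$. Then some member of $\G$ has $L$ slices in direction $j$ that cut out all subsets of a $(d+1)$-box in the other $k$ coordinates. This contradicts the definition of $\G$. The first assertion now follows by applying Proposition \ref{prop:key} to $(\G,E[a])$ and fixing $\bar a$, as in the proof of Theorem \ref{thm:fibers}.

For the second assertion, consider the relations $E\in\mathcal C_{k+1}$ from Example \ref{ex:chains}. In each direction $j\ne1$ they have $\VC_k$-dimension $\le d$, by the implication noted at the end of that example. In direction $1$ the slices form $d$ chains. So they have at most $d(s+1)<2^s$ traces on any set of $s=(d+1)^k$ points, and again the dimension is at most $d$.

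As $n\to\infty$, the number of Boolean combinations of the allowed form is at most $\ell^{n^k}2^{O(n^{k-1})}$. For $\ell<(24\eps)^{-d}$ this is eventually less than $(24\eps)^{-dn^k}$. By Example \ref{ex:chains}, some $E\in\mathcal C_{k+1}$ is then not within $\eps$ of any of them.
\end{proof}

\begin{remark}\label{rem:terry}
For $k=2$, Theorem \ref{thm:reg} gives partitions of the vertices into $2^{\poly(1/\eps)}$ parts and of the pairs into at most $(30/\eps)^d$ parts, such that $E$ is within $\eps$ of a union of triads. Terry \cite{Ter23} proved that polynomially many pair parts suffice. See \cite{Ter24} for polynomial lower bounds, and \cite{GSW25} for the size of the vertex partition. Those decompositions also have quasirandom pair parts, which we do not require. Theorem \ref{thm:reg} gives the exact exponent in terms of the total error $\eps$, in every arity.
\end{remark}

\end{document}
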